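# The Voronoi Diagram of Weakly Smooth Planar Point Sets with Long Coordinates on the Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Voronoi diagram of $n^2$ planar points on the congested clique with $n$ nodes when the coordinates have $B=\Omega(\log n)$ bits and need not fit into a message. The output is the list of the dual Delaunay edges, given by the labels of their endpoints. For weakly smooth sets in general position in a unit square, we show that the deterministic round complexity is $\Theta(B/\log n)$ in every $L_p$ metric. For short coordinates, this replaces the $O(\log n)$ bound of Jansson, Levcopoulos and Lingas by $O(1)$. If $1<p<\infty$, and so in the Euclidean case, randomization does not help. In the $L_1$ and $L_\infty$ metrics it helps exponentially: for $B=n^{\Theta(1)}$, the randomized round complexity is $\Theta(\log n/\log\log n)$, and this upper bound needs no smoothness. All the lower bounds are unconditional.

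## 1 Introduction

The *congested clique* of Lotker et al. [16] consists of $n$ nodes working in synchronous rounds. In a round, every node may send an $O(\log n)$-bit message to every other node. Local computation is free, and a protocol is judged by its number of rounds.

For problems other than graph problems, each node usually starts with $n$ items of $O(\log n)$ bits. Lenzen [15] showed how to route and sort such items in $O(1)$ rounds. Golan and Kraus [7] extended the sorting result to longer strings, keeping the total input size at $O(n^2)$ words.

Geometric problems were studied in this model by Jansson et al. [12], who constructed the Voronoi diagram of $n^2$ uniformly random points in $O(1)$ rounds. In the related BSP model, Goodrich [8] had given a randomized constant-round construction, and Tiskin [20] a deterministic one for inputs very large relative to the number of processors. Jansson, Levcopoulos and Lingas [11] then introduced *weakly smooth* sets, in which a square holding many points has no empty square of the same size nearby. For such sets they gave a deterministic $O(\log n)$-round protocol.

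They also stressed that the coordinates are assumed to have $O(\log n)$ bits, regarding longer items as incompatible with the message size. However, the combinatorial structure of a planar Voronoi diagram takes only $O(\log n)$ bits per point, however long the coordinates are. Moreover, two parties can compare $B$-bit numbers with $O(\log B)$ bits of randomized communication [18]. This suggests a question which, to our knowledge, has not been asked: *does one have to transmit the coordinates in order to find the Voronoi diagram?*

The answer depends on the metric. For weakly smooth sets in general position with $B$-bit coordinates, we obtain the following round complexities.

| metric $L_p$ | deterministic | randomized |
|---|---|---|
| $1<p<\infty$ | $\Theta(B/\log n)$ | $\Theta(B/\log n)$ |
| $p\in\{1,\infty\}$ | $\Theta(B/\log n)$ | $\Theta(\log n/\log\log n)$ if $B=n^{\Theta(1)}$ |

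Thus, the Euclidean diagram is as expensive as moving the whole input across the network. For $n$-bit coordinates, the $L_\infty$ diagram is exponentially cheaper. Its protocol is our main technical contribution. It has a budget of $o(\log^2 n)$ bits per point, which is too small to run $\log n$ separate comparisons per point by the protocol of [18]. It must also avoid overloading the nodes that hold points of high Delaunay degree.

We build on several known ideas. The deterministic protocol combines the local approach of [11] with shifted Z-orders, as used by Chan, Har-Peled and Jones [5]. Sorting by fingerprints appears in [2,4]. Shrinking either the number of keys or their length in each step is the idea of Beame and Fich [3]. Chew and Fortune [6] showed that presorting speeds up the sequential construction of polygonal Voronoi diagrams. Our lower bounds rest on the two-party hardness of halfplane membership [1,9] and of comparison in few rounds [10,19].

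We assume *general position* throughout. For $1<p<\infty$, this means that no three points are collinear and no four lie on an $L_p$ circle. For $p=\infty$, it means that the horizontal and vertical distances between distinct points are nonzero, and that no horizontal distance equals a vertical one. For $p=1$, the latter condition is imposed on the coordinates $(x+y,x-y)$.

Section 2 collects definitions and known facts. Section 3 gives the deterministic protocol. Section 4 shows how to sort sums of long coordinates, and Section 5 applies this to $L_1$ and $L_\infty$. Section 6 proves the lower bounds, and Section 7 contains final remarks.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $U=[0,1]^2$. The input is a set $S\subset U$ of $n^2$ points, $n$ at each node, whose coordinates are multiples of $2^{-B}$. We assume $B\ge c_0\log n$ for a sufficiently large constant $c_0$, and put $K=\max\{4,\lceil B/\log n\rceil\}$. The *label* of a point consists of its holder and its index there.

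Constants may depend on $p$, the number $n$ is large, and every protocol is charged at least one round. "W.h.p." means with probability $1-n^{-C}$ for any prescribed constant $C$.

**Definition 1 ([11]).** A set of $N$ points in $U$ is *$(\varepsilon,d)$-smooth* if the following holds for all axis-parallel squares $Q,R\subseteq U$ of a common side $\ell$ and at distance at most $d\ell$: if $Q$ contains at least $N^\varepsilon$ of the points, then $R$ contains one. As in [11], the protocol for *weakly smooth* sets uses $\varepsilon=1/2$ and $d=4\sqrt2$.

**Definition 2.** A region is *empty* if its interior contains no point of $S$. Two points of $S$ form a *Delaunay edge* if they lie on the boundary of an empty $L_p$ disc, called a *witness*. In the problem $DT_p$, the nodes list pairs of labels. Every listed pair must be a Delaunay edge, and every Delaunay edge with a witness centered in $U$ must be listed by some node.

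The edges that must be listed are those dual to the Voronoi diagram within $U$.

**Fact 1 ([15]).** If every node is the source and the destination of $O(n)$ messages, they can be delivered in $O(1)$ rounds. Likewise, $O(n)$ keys of $O(\log n)$ bits per node can be sorted in $O(1)$ rounds.

**Fact 2 ([7, Lemma 11]).** Suppose that every node stores a table of $O(n)$ words and has $O(n)$ queries, each addressed to one table. If queries and answers have $O(\log n)$ bits, then all can be answered in $O(1)$ rounds.

**Fact 3 (Columnsort [14]).** If $r$ is even, $s$ divides $r$ and $r\ge2(s-1)^2$, then $rs$ items can be sorted in four stages, each sorting disjoint groups of at most $r$ items, separated by fixed permutations.

**Lemma 1.** Sorting $O(n^2)$ items reduces to $O(1)$ stages in which every node has to learn the order of $O(n)$ items, and every item is assigned to one node. Between the stages, only labels of items are routed.

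*Proof.* Pad with dummy items so that all sizes are powers of two. By Fact 3, sorting groups of $\Theta(n)$ items suffices to sort $\Theta(n^{3/2})$ items. A second application, with $r=\Theta(n^{3/2})$ and $s=O(\sqrt n)$, sorts $O(n^2)$ items. ∎

## 3 The local approach with long coordinates

We replace the level-by-level quadtree of [11] by a constant number of orders.

For $\lambda\in\{5,\dots,9\}$ and $i,j\in\{0,\dots,6\}$, let $f(z)=z/\lambda+(1+i/7,\,1+j/7)$. Order the points $z\in f^{-1}([0,4)^2)$ by interleaving the binary digits of the two coordinates of $f(z)$. A *cell* of this order is the preimage of a half-open dyadic square of side $2^{-k}$, $k\ge0$, in $[0,4)^2$. Every cell is an interval of the order.

**protocol** LOCAL-DT

*Input:* A weakly smooth set $S$.
*Output:* The Delaunay edges with a witness centered in $U$.

For each of the $245$ orders:

1. Sort $S$.
2. Send to each node $h$ the points with ranks in $((h-101)n,\,(h+100)n]$. Let $Z_h$ be the closed interval of the order spanned by these points, extended to the end of the order on any side where they include the extreme point of $S$.
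3. Node $h$ lists every pair that has a witness centered in $U$ and contained in $Z_h$.

Node $h$ knows all of $S\cap Z_h$, so Step 3 is local.

**Lemma 2.** Every witness centered in $U$ lies in a cell of one of the orders that contains fewer than $100n$ points of $S$.

*Proof.* Let the witness have center $z$ and radius $\rho$, so $\rho\le2$. Put $\ell=2\rho/5$. A square $R\subseteq U$ of side $\ell$ containing $z$ lies in the interior of the witness, so it contains no point of $S$.

Divide $z+[-2\rho,2\rho]^2$ into $100$ squares of side $\ell$, and push those that stick out of $U$ back into $U$. Each is within distance $4\sqrt2\,\ell$ of $z$, hence of $R$. By smoothness, each contains fewer than $n$ points. So $z+[-2\rho,2\rho]^2$ contains fewer than $100n$ points.

Consecutive numbers of the form $\lambda2^{-k}$ have ratio at most $6/5$. Hence some side length $\sigma=\lambda2^{-k}$ lies in $[5\rho/2,3\rho]$. As $2^k$ is invertible modulo $7$, the choices of $i$ and $j$ shift the grid of side $\sigma$ by all multiples of $\sigma/7$. Since $2\rho\le4\sigma/5$, some shift has no grid line meeting $z+[-\rho,\rho]^2$. The cell containing this square contains the witness, and it lies in $z+[-2\rho,2\rho]^2$ because $\sigma\le3\rho$. ∎

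**Theorem 1.** For every $1\le p\le\infty$, the problem $DT_p$ for $(\frac12,4\sqrt2)$-smooth sets can be solved deterministically in $O(B/\log n)$ rounds.

*Proof.* Consider an edge $\{u,v\}$ with a witness centered in $U$, and take the order and the cell given by Lemma 2. Let the rank of $u$ lie in $((h-1)n,hn]$. Node $h$ receives all points of the cell, and also their predecessor and successor if these exist. So the cell lies in $Z_h$, and the edge is listed.

In Step 2 and in each stage of Lemma 1, every node sends and receives $O(n)$ points. This takes $O(K)$ rounds by Fact 1. ∎

## 4 Sorting sums of long coordinates

In this section and the next, $B\le n^{O(1)}$. A *key* is a signed sum of at most three input coordinates, specified by labels and signs. We want to sort $O(n^2)$ keys, where every input point occurs in $O(1)$ keys. By Lemma 1, it suffices that every node, acting as a *coordinator*, learns the order of its own $O(n)$ keys. A *request* about a key is an exchange of $O(\log n)$ bits between its coordinator and the holders of its summands.

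Scale the keys to integers, and break ties by appending serial numbers as low-order digits. Let $\beta$ be a sufficiently large constant power of $n$. Choose $\Lambda=O(K)$ so that all keys have absolute value below $\beta^{\Lambda-1}$.

One node broadcasts a random integer $r\in[\beta/4,\beta/2)$ and a random prime $q\in[n,n^{C}]$, for a large constant $C$. Add to every key the number whose $\Lambda$ digits in base $\beta$ all equal $r$. Now every key $z$ lies in $(0,\beta^\Lambda)$ and is a sum of four integers: three known to holders and one known to the coordinator.

The *$t$-prefix* of $z$ is $z[t]=\lfloor z/\beta^{\Lambda-t}\rfloor$. Let $z\langle t\rangle$ be the sum of the four summands after each is truncated in the same way. Then $z[t]-3\le z\langle t\rangle\le z[t]$ and $z\langle\Lambda\rangle=z$. W.h.p., the following hold, and we assume them from now on.

- **(P1)** Every digit of every key lies in $[4,\beta-5]$.
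- **(P2)** The prime $q$ divides no nonzero number $z[t]-z'[t]+e$ with $|e|\le6$.

Indeed, modulo $\beta$ a digit equals a fixed digit plus $r$ plus a carry of $0$ or $1$. So it violates (P1) with probability $O(1/\beta)$. Property (P2) concerns $n^{O(1)}$ numbers, each with $n^{O(1)}$ prime factors.

Call $z,z'$ *close at $t$* if $|z\langle t\rangle-z'\langle t\rangle|\le3$.

**Lemma 3.** (a) Keys with equal $t$-prefixes are close at $t$. Keys close at $t$ have equal $(t-1)$-prefixes.

(b) One request, called a *probe* of $z$ at $t$, yields $z[t]\bmod q\beta$. It thus gives digit $t$ of $z$, and it allows $t$-prefixes to be tested for equality.

*Proof.* (a) The first claim is immediate. Closeness gives $|z[t]-z'[t]|\le6$, while by (P1) different $(t-1)$-prefixes give a difference of at least $9$.

(b) For $t<\Lambda$, (P1) gives $z[t]=\lfloor z\langle t+1\rangle/\beta\rfloor$. So it suffices that the holders send their terms of $z\langle t+1\rangle$ modulo $q\beta^2$. For $t=\Lambda$, they send their summands modulo $q\beta$. Equality tests are correct by (P2). ∎

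Put $w=2+\lceil\sqrt{\log K}\rceil$ and $u=\lceil n^{1/(2w)}\rceil$. Then $w=O(\sqrt{\log n})$ and $2^{\Omega(\sqrt{\log n})}\le u\le n^{1/4}+1$. The next lemma lets a small group examine $w$ positions for the price of one.

**Lemma 4 (group test).** Let $G$ consist of $O(u)$ keys of one coordinator with a common $t_0$-prefix. Let $t_0<t_1<\dots<t_k$ be evenly spaced up to rounding, with $k\le w$. In $O(1)$ successive exchanges, the coordinator can learn the partitions of $G$ by $t_j$-prefixes for all $j$. It uses $O(w)$ requests per key, and only $O(1)$ with probability at least $1-1/w$ over its fresh random choice.

*Proof.* Let $g=\lceil3\log u\rceil$. The coordinator picks $\mu\in\mathbb Z_q$ uniformly. For each $j$, each holder multiplies its term of $z\langle t_j\rangle$ by $\mu/q$ and returns the first $g$ bits of the fractional part. Since $wg=O(\log n)$, this is one request per key. The coordinator now knows each $\mu z\langle t_j\rangle/q$ modulo $1$, with an error in $[0,4\cdot2^{-g})$.

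It *links* $z,z'$ at level $j$ if, for some integer $|e|\le3$, its estimate of $\mu(z\langle t_j\rangle-z'\langle t_j\rangle-e)/q$ is within $4\cdot2^{-g}$ of an integer. Keys close at $t_j$ are always linked. For other pairs, the factor multiplying $\mu$ is nonzero modulo $q$ by (P2), so a link has probability $O(2^{-g})$. Hence such a *false link* occurs in $G$ with probability $O(u^2w2^{-g})\le1/w$.

For $j\in[k]$, let $\mathcal P_j$ be the partition into components of the graph of links at levels at least $j$. Let $\mathcal P_0=\{G\}$, and let $\mathcal P_{k+1}$ consist of singletons. These partitions are nested, so $G$ can be arranged in a row in which all parts are intervals.

For every two neighbors in the row, take the largest $j$ such that they share a part of $\mathcal P_j$. If $j\ge1$, probe both at $t_j$ and at $t_{j-1}$, and check that their $t_{j-1}$-prefixes agree. If any check fails, probe all keys at all $t_j$. By Lemma 3(a), this happens only if there is a false link.

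Suppose that all checks succeed, and fix $j\in[k]$. Every part of $\mathcal P_{j+1}$ has a common $t_j$-prefix. Keys in different parts of $\mathcal P_j$ are not close at $t_j$, so their $t_j$-prefixes differ. If a part of $\mathcal P_j$ splits into several parts of $\mathcal P_{j+1}$, then each of these has a key probed at $t_j$. Thus the partition by $t_j$-prefixes is known. ∎

Each coordinator maintains a rooted tree whose leaves are its keys. Every inner vertex $v$ has at least two children and a *range* $(s_v,t_v]$, with the following invariant:

> All keys below $v$ have the same $s_v$-prefix. Two of them lie below the same child if and only if they have the same $t_v$-prefix.

A leaf is *represented* by itself, and an inner vertex by the first leaf below its second child. Thus a key represents at most two vertices.

**protocol** SUM-SORT (at each coordinator)

*Input:* $O(n)$ keys.
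*Output:* Their order.

1. Start with a star whose root has range $(0,\Lambda]$.
2. While some range is longer than $1$, do the following in parallel for all vertices $v$ with such a range. Let $X_v$ be the set of representatives of the $m$ children of $v$.
   - (a) Choose evenly spaced positions $s_v=t_0<\dots<t_k=t_v$, where $k=\min\{w,t_v-s_v\}$. A *class of level $j$* is a class of $X_v$ under equality of $t_j$-prefixes.
   - (b) Make each key of $X_v$ a *pivot* independently with probability $\min\{1,u/m\}$. Split $X_v$ into $\lceil m/u\rceil$ batches of at most $u$ keys. Run the group test on each batch together with all pivots of $X_v$. This reveals the *marked* classes, namely those containing a pivot.
   - (c) Probe each non-pivot at $t_j$, where $j$ is the first level at which its class is unmarked. This reveals these *first unmarked* classes.
   - (d) Replace the star at $v$ by the following tree, rooted at the class of level $0$. A marked class of level $j<k$ gets range $(t_j,t_{j+1}]$, and its children are its subclasses of level $j+1$. A first unmarked class of level $j<k$ gets range $(t_j,t_v]$, and its children are its keys. Classes of level $k$ are single keys. Each key stands for the old child that it represents. Contract vertices with one child.
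3. Probe the representatives of the children of every vertex $v$ at $t_v$, and order the children by digit $t_v$.

**Lemma 5.** W.h.p., SUM-SORT is correct and Step 2 has $O(\log K/\log\log K)$ iterations.

*Proof.* If $m\le u$, all keys of $X_v$ are pivots. Otherwise, a class of more than $m/\sqrt u$ keys is unmarked with probability at most $e^{-\sqrt u}$. So w.h.p. all such classes, including the class of level $0$, are marked. Also, $X_v$ has $O(u)$ pivots w.h.p., so Lemma 4 applies.

All keys below an old child of $v$ share their $t_v$-prefix, so Step 2(d) preserves the invariant. Step 3 therefore puts the leaves in sorted order.

A vertex created from $v$ has no more children and no longer a range than $v$. Moreover, either its range has length at most $\lceil(t_v-s_v)/w\rceil$, or it has at most $m/\sqrt u$ children. Along a chain of replacements, the first event can occur at most $\lceil\log_w\Lambda\rceil$ times, and the second $O(\log n/\log u)=O(w)$ times. The sum is $O(\log K/\log\log K)$. ∎

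**Lemma 6.** W.h.p., Step 3 and each iteration of Step 2 take $O(1)$ rounds.

*Proof.* By Fact 1, it suffices to show that each node takes part in $O(n)$ requests. As holder or coordinator, a node is involved with $O(n)$ keys, and each key belongs to at most two sets $X_v$. This settles Steps 2(c) and 3.

A key of $X_v$ takes part in $\lceil m/u\rceil=O(n/u)$ group tests if it is a pivot, and in one otherwise. The expected number is $O(1)$, and these numbers are independent. By the Chernoff bound, the node is involved in $O(n)$ pairs (key, test), except with probability $e^{-\Omega(u)}$.

Given the pivots, the tests use their $O(w)$ requests per key independently, each with probability at most $1/w$. The resulting load on the node has mean $O(n)$, and each test contributes $O(uw)$ to it. The Chernoff bound again gives $O(n)$ w.h.p. ∎

Lemmas 1, 5 and 6 give the following.

**Theorem 2.** Let $B\le n^{O(1)}$. Suppose that each node specifies $O(n)$ keys and that each input point occurs in $O(1)$ keys. Then the ranks of all keys can be computed in $O(\log K/\log\log K)$ rounds w.h.p.

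## 5 The $L_1$ and $L_\infty$ metrics

The coordinates $(x+y,x-y)$ reduce $L_1$ to $L_\infty$, so let $p=\infty$. We find all Delaunay edges with $O(1)$ applications of Theorem 2. The difficulty is to let every point occur in only $O(1)$ keys.

First sort $S$ by each of $x$, $y$, $x+y$ and $x-y$. From now on, a point is described by its label and its four ranks. A *range query* specifies three of these orders, possibly reversed or repeated, an interval of ranks in the first, and a threshold in the second. Among the points in the interval and beyond the threshold, it asks for the minimum in the third order.

**Lemma 7.** A batch of $O(n)$ range queries per node can be answered in $O(1)$ rounds.

*Proof.* Treat each choice of orders separately. Cut the first order into $n$ *rows* and the second into $n$ *columns* of $n$ points each. Store row $i$ and column $i$ at node $i$. Each row sends to each column $j$ its minimum among its points in columns beyond $j$.

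The interval of a query consists of whole rows and at most two partial rows. A partial row is handled by its own node. The whole rows are handled by the node of the column containing the threshold. Apply Fact 2. ∎

The axes and diagonals through a point $c$ form four open quadrants and eight open octants. An octant, or a point in it, is *flat* if the octant is adjacent to the horizontal axis, and *steep* otherwise. The *neighbor* of $c$ in a quadrant or octant is the nearest point of $S$ in it.

In an octant, the distance from $c$ is determined by one coordinate. So all octant neighbors can be found by range queries. We write $c\to a$ if $a$ is an octant neighbor of $c$. An axis-parallel rectangle is *wide* if its width exceeds its height, and *tall* if its height exceeds its width.

**Lemma 8.** All quadrant neighbors can be found with $O(1)$ applications of Theorem 2 and $O(1)$ further rounds.

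*Proof.* By symmetry, consider north-west quadrants. Let $a$ be the flat and $d$ the steep octant neighbor of $c$ in this quadrant. If one of them is missing, there is nothing to decide. The rectangle $R_c=[x_a,x_c]\times[y_c,y_d]$ is empty, and $a$ is the nearer point exactly when $R_c$ is tall.

If $y_a>y_d$, then $R_c$ is wide. If $x_d<x_a$, then it is tall. Otherwise, $a$ lies on its left side and $d$ on its top side. We treat the case $x_d-x_a>y_d-y_a$. The other case is its image under $(x,y)\mapsto(-y,-x)$.

In this case $a$ lies in the flat south-west octant of $d$. If $R_c$ is tall, any point of this octant nearer to $d$ than $a$ would lie inside $R_c$. So $R_c$ is wide unless $d\to a$. If $d\to a$, call $c$ a *client* of $a$, with *top* $d$. Then $R_c$ is tall exactly when
$$\kappa(c):=x_c+y_c-y_d<x_a .$$

Let $c,c'$ be clients of $a$ with tops $d,d'$ and $x_c<x_{c'}$. Neither $c$ nor $d$ lies inside $R_{c'}$, so $y_c<y_{c'}$ and $y_d\ge y_{d'}$. Hence, when the clients of $a$ are ordered by $x$, the value $\kappa$ increases, and the clients with a common top form a contiguous *run*. A point is a client of at most one point. It is also the top of at most one run, since $d\to a$ determines $a$. The runs are found by sorting ranks.

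Sort all keys $x_a$ together with the keys $\kappa(c)$ of the first clients of all runs. For each $a$, this decides all runs except possibly the last one whose first client has $\kappa(c)<x_a$. Let $d$ be the top of that run. Sort these keys $x_a+y_d$, one for each $a$, together with all keys $x_c+y_c$. This decides the remaining runs. In both sorts, every point occurs $O(1)$ times. ∎

Fix a point $a$. A point $c$ to its right is *visible* if the rectangle with opposite corners $a$ and $c$ is empty. It is *lower* or *upper* according to its position relative to $a$. List the visible points as $c_1,\dots,c_m$ by increasing $x$, and put $x_{c_{m+1}}=\infty$.

Let $R_i$ have $x$-range $[x_a,x_{c_i}]$, and let its $y$-range be bounded by the last lower and the last upper point among $c_1,\dots,c_{i-1}$. If such a point is missing, $R_i$ is unbounded on that side. These are the maximal empty rectangles with $a$ on the left side. Their widths $W_i$ increase, and their heights $H_i$ do not increase.

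Call $c_i$ *early* if $H_{i+1}>W_i$. The early points form a prefix $c_1,\dots,c_k$. We call $R_{k+1}$ the *critical* rectangle of $a$ in the rightward direction. The other three directions are symmetric. Observe that
$$R_i\text{ is tall for } i\le k,\qquad R_i\text{ is wide for } i>k+1. \tag{1}$$
Indeed, $H_i\ge H_{i+1}>W_i$ in the first case, and $H_i\le H_{k+2}\le W_{k+1}<W_i$ in the second.

**Lemma 9.** Given the quadrant neighbors, all critical rectangles can be found in $O(1)$ rounds. One application of Theorem 2 and $O(1)$ further rounds decide which of them are wide and which are tall.

*Proof.* The lower visible points form a staircase on which both $x$ and $y$ increase, and its steep points precede its flat points. The successor of a staircase point $e$ is the leftmost point with $x>x_a$ and $y_e<y<y_a$. It is found by a range query.

A steep $c_i$ on the staircase is early, as $H_{i+1}>y_a-y_{c_i}>W_i$. A flat one is early exactly when the square of side $W_i$ with south-east corner $c_i$ is empty, that is, when $a$ is its north-west quadrant neighbor. Conversely, every point having $a$ as a quadrant neighbor is visible. So the set $F$ of early flat lower points is known, and its rightmost point is found by sorting ranks.

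If $F\ne\emptyset$, the first lower point that is not early is the successor of the rightmost point of $F$. If $F=\emptyset$, it is the first flat point of the staircase. The distance from $a$ decreases along the steep part of the staircase and increases along the flat part. Hence the first flat point is the south-east quadrant neighbor $e$ of $a$ if $e$ is flat, and the successor of $e$ otherwise. In each case, the point may fail to exist.

The upper points are treated in the same way. The leftmost of the resulting points is $c_{k+1}$, and if there is none, then $k=m$. Two more range queries give the bottom and the top of $R_{k+1}$.

Only bounded critical rectangles need a test. Such a rectangle has a point on each side, and it is among the maximal empty rectangles of each of these four points. If it is not critical for one of them, then its shape follows from (1) by comparing ranks with that point's critical rectangle, using Fact 2. Otherwise, it is critical for all four. Every point lies on at most four rectangles of the latter kind, so their widths and heights can be sorted by Theorem 2. ∎

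**protocol** SQUARE-DT

*Input:* Any set $S$ in general position.
*Output:* All its $L_\infty$ Delaunay edges.

1. Find the quadrant neighbors, and list every point paired with each of its quadrant neighbors.
2. Find the critical rectangles. For each leftward or rightward one that is wide and has finite height, list the pair formed by its bottom and top points. Proceed symmetrically for the upward and downward ones.

**Lemma 10.** SQUARE-DT lists exactly the Delaunay edges.

*Proof.* A pair from Step 1 is witnessed by a square with one of the two points at a corner. For a pair from Step 2, take the square of side $H_{k+1}$ at the left end of $R_{k+1}$. It is empty, and it has both points on its boundary because $H_{k+1}>W_k$.

Conversely, let $b,d$ lie on the boundary of an empty square. If they lie on adjacent sides, shrink the square towards the common corner of these sides until one of the points is a corner. The other point is then its quadrant neighbor.

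Otherwise, say that $b$ is on the bottom side and $d$ on the top side. Slide the square to the left. Either $b$ or $d$ becomes a corner, and we are done, or the left side meets a point $a$. In the latter case, the square extends to the right to a rectangle $R_i$ of $a$ with bottom $b$ and top $d$. We have $c_{i-1}\in\{b,d\}$, so general position gives $W_{i-1}<H_i<W_i$. Thus $c_{i-1}$ is early and $c_i$, if it exists, is not. Hence $R_i$ is critical and wide. ∎

Theorem 2 and Lemmas 7–10 yield our main upper bound.

**Theorem 3.** Let $p\in\{1,\infty\}$ and $B\le n^{O(1)}$. All Delaunay edges of any set of $n^2$ points in general position can be listed in $O(\log K/\log\log K)$ rounds w.h.p.

## 6 Lower bounds

Randomized protocols may now use shared randomness and err with probability $1/3$. Alice simulates the first $\lceil n/2\rceil$ nodes and Bob the others. A round costs them two messages of $O(n^2\log n)$ bits.

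Let $\nu=\lfloor n/3\rfloor$, $M=\nu^2$ and $m=4^{\lfloor B/60\rfloor}$. Divide $U$ into $\nu\times\nu$ boxes. Each box gets a *gadget* of four points, three held by Alice and one by Bob. We describe a gadget in local coordinates, with the origin at the center of its box and unit length $1/(40\nu)$. The remaining $n^2-4M$ points are fixed near the corners of the boxes, $O(1)$ per box. Each gadget has a *test pair*. After running a protocol, the players exchange $2M$ bits to learn which test pairs were listed.

**Lemma 11.** Suppose that each gadget point has $O(m^3)$ possible positions, all within distance $2$ of the origin. Then the positions can be moved by at most $m^{-12}$ local units so that every resulting input has $B$-bit coordinates and is in general position. For any fixed $\varepsilon,d>0$ and large $n$, every such input is $(\varepsilon,d)$-smooth.

*Proof.* Round all positions to $B$ bits. Give each of the $n^2$ points an independent random offset, used for all its positions, whose coordinates are multiples of $2^{-B}$ in $[0,2^{-B/2}]$. The displacement is $O(n2^{-B/2})\le m^{-12}$ local units.

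A degeneracy involves at most four points. When the others are fixed, it confines the last point to a line or to one strictly convex curve, so it has probability $O(2^{-B/2})$. There are $O(n^8m^{12})=O(n^82^{2B/5})$ potential degeneracies. Hence one choice of offsets avoids all of them.

Each box contains between $4$ and $O(1)$ points. So a square containing $n^{2\varepsilon}$ points has side at least $3/\nu$, and every square of that size in $U$ contains a whole box. ∎

### 6.1 The case $1<p<\infty$

We use a standard property of strictly convex norms (see [17]): two distinct circles have at most two common points. If they have two, then the caps cut off by the common chord are nested on each side. They are nested in opposite ways, since a disc contained in another one touches its boundary at most once.

In the problem $HP$, Alice has $(x,s)\in[m]\times[m^2]$, and Bob has $y\in[m]$ and an integer $s'$ with $|s'|\le2m^2$. They must decide whether $s+s'\ge xy$.

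**Lemma 12.** There is a gadget whose test pair is listed exactly when $s+s'\ge xy$.

*Proof.* Let $\eta=m^{-4}$, and put
$$v=\eta x\,(1,-1)+(p-1)\eta^2\big(\tfrac{x^2}2-s\big)(1,1),$$
$$v'=\eta y\,(1,-1)+(p-1)\eta^2\big(s'+\tfrac{1-y^2}2\big)(1,1).$$
Alice holds $A_1=(1,-1)+v$, $A_2=(-1,-1)+v$ and $A_3=(-1,1)+v$. Bob holds $P=(1,1)+v'$. The test pair is $\{A_1,A_3\}$.

The disc $D$ through Alice's points has center $v$ and radius $2^{1/p}$. Write $v'-v=\xi(1,-1)+\zeta(1,1)$. Then
$$\begin{aligned}\|P-v\|_p^p-2&=(1+\zeta+\xi)^p+(1+\zeta-\xi)^p-2\\&=2p\zeta+p(p-1)\xi^2+O(\zeta^2+|\xi|^3)\\&=p(p-1)\eta^2\big(2(s+s'-xy)+1+O(1/m)\big).\end{aligned}$$

Lemma 11 moves the points by at most $\eta^3$. The normals to $D$ at $A_1,A_2,A_3$ are affinely independent, so by the implicit function theorem its center and radius move by $O(\eta^3)$. Thus $P$ lies outside $D$ if $s+s'\ge xy$, and in its interior otherwise.

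In the first case, $D$ is a witness centered in $U$. In the second, $A_2$ and $P$ lie in opposite caps of the chord $A_1A_3$. Every disc through $A_1$ and $A_3$ then has one of them in its interior. ∎

That halfplane problems have small discrepancy is due to Hatami, Hosseini and Lovett [9] and to Ahmed et al. [1]. That discrepancy multiplies over independent copies is due to Lee, Shraibman and Špalek [13]. We include a short proof of the form we need.

**Lemma 13.** Solving $M$ instances of $HP$, all correctly with probability at least $2/3$, requires $\Omega(M\log m)$ bits.

*Proof.* Let $h=\sqrt m$. Let $\varphi(k)$ be $1$ for $0\le k<h$, be $-1$ for $-h\le k<0$, and be $0$ otherwise. Let $A$ be the matrix with entries $\varphi(s+s'-xy)$. It has $O(m^3)$ rows and columns, the signs of its nonzero entries give the answers, and its entries have absolute sum $2m^{9/2}$.

Extend $s$ and $s'$ to all integers and take Fourier transforms in these variables. This bounds the spectral norm by
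$$\|A\|\le\sup_{|\theta|\le1/2}|\hat\varphi(\theta)|\,\|E_\theta\|,\qquad E_\theta=\big(e^{2\pi i\theta xy}\big)_{x,y\in[m]} .$$
By symmetry, let $\theta\ge0$. If $\theta\le1/m$, then $|\hat\varphi(\theta)|=O(h^2\theta)=O(1)$ because $\varphi$ sums to zero. Also $\|E_\theta\|\le m$, so the product is $O(m)$.

Let $\theta>1/m$. Then $|\hat\varphi(\theta)|=O(\min\{h,1/\theta\})$. The $(x,x')$ entry of $E_\theta E_\theta^*$ is $O(\min\{m,1/\delta\})$, where $\delta$ is the distance from $\theta(x-x')$ to the nearest integer. Split the values of $x'$ into $O(\theta m)$ blocks of at most $\lfloor1/\theta\rfloor$ consecutive integers. Within a block, the numbers $\theta x'$ are $\theta$-separated modulo $1$. So a block contributes $O(m+\theta^{-1}\log m)$ to the absolute row sum, and $\|E_\theta\|^2=O(\theta m^2+m\log m)$. Altogether,
$$\|A\|=O\big(m\sqrt h+h\sqrt{m\log m}\big)=O(m^{5/4}).$$

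Draw the $M$ instances with probability proportional to the absolute entries of $A^{\otimes M}$. A protocol for all instances computes the product of their signs. On any combinatorial rectangle, this product has discrepancy at most
$$\big(\|A\|\cdot O(m^3)/(2m^{9/2})\big)^M=\big(O(m^{-1/4})\big)^M .$$
After its coins are fixed suitably, a $C$-bit protocol has advantage at least $1/3$ and at most $2^C$ rectangles. Hence $C=\Omega(M\log m)$. ∎

### 6.2 The case $p\in\{1,\infty\}$

**Lemma 14.** Let Alice have $i\in[m]$ and Bob $j\in[m]$. There is a gadget whose test pair is listed exactly when $j\ge i$.

*Proof.* For $p=\infty$, Alice holds $a=(-1+i/m^2,0)$, $b=(0,-1)$ and $d=(0,1)$. Bob holds $c=(1+(j+\frac12)/m^2,0)$. The test pair is $\{b,d\}$. Also after the perturbation of Lemma 11, the bounding rectangle of the four points is wide if $j\ge i$, and tall otherwise.

If it is wide, it contains a witness. If it is tall, then any square through $b$ and $d$ has side greater than $x_c-x_a$, so it has $a$ or $c$ in its interior. For $p=1$, rotate the gadget by $45^\circ$. ∎

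Let $R^{(t)}_\delta(f)$ be the public-coin communication complexity of $f$ with $t$ messages and error $\delta$.

**Fact 4 ([19]).** The comparison of two $k$-bit numbers has $R^{(t)}_{1/3}=\Omega(k^{1/t}/t^2)$.

**Fact 5 ([10]).** For $M$ copies of any relation $f$,
$$R^{(t)}_{1-2^{-\Omega(M/t^2)}}(f^M)=\Omega\Big(\tfrac Mt\big(R^{(t)}_{1/3}(f)-O(t^2)\big)\Big).$$

**Theorem 4.** Fix $\varepsilon,d>0$. On $(\varepsilon,d)$-smooth sets in general position, $DT_p$ requires

1. $\Omega(B/\log n)$ rounds for randomized protocols, if $1<p<\infty$;
2. $\Omega(B/\log n)$ rounds for deterministic protocols, if $p\in\{1,\infty\}$;
3. $\Omega(\log B/\log\log n)$ rounds for randomized protocols, if $p\in\{1,\infty\}$ and $B\le n^{O(1)}$.

*Proof.* A protocol with $T$ rounds gives a two-party protocol with $t=O(T)$ messages and $O(TM\log n)$ bits. Recall that $\log m=\Theta(B)$. Part 1 follows from Lemmas 11–13.

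For Parts 2 and 3, the players solve $M$ comparisons by Lemmas 11 and 14. The $m^M$ inputs on which Alice and Bob hold equal vectors form a fooling set. So a deterministic protocol needs $M\log m$ bits, which proves Part 2.

In Part 3 we may assume $t\le\log n$. Facts 4 and 5 then give
$$tM\log n=\Omega\Big(\tfrac Mt\big(\Omega(B^{1/t}/t^2)-O(t^2)\big)\Big).$$
Hence $B^{1/t}=O(\log^5n)$, and $t=\Omega(\log B/\log\log n)$. ∎

Combining Theorems 1, 3 and 4 answers the question from the introduction.

**Theorem 5.** Consider $DT_p$ for $(\frac12,4\sqrt2)$-smooth sets of $n^2$ points in general position with $B$-bit coordinates, where $B\ge c_0\log n$. Its deterministic round complexity is $\Theta(B/\log n)$ for every $1\le p\le\infty$. Its randomized round complexity is $\Theta(B/\log n)$ if $1<p<\infty$, and $\Theta(\log n/\log\log n)$ if $p\in\{1,\infty\}$ and $B=n^{\Theta(1)}$.

## 7 Final remarks

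For $p=2$ and $B=\Theta(\log n)$, each node lists $O(n)$ edges in LOCAL-DT, by planarity. Theorem 1 and Lemma 6 of [11] then give the explicit Voronoi diagram within $U$ in $O(1)$ rounds and with $O(n^2)$ messages. The bounds in [11] were $O(\log n)$ rounds and $O(n^2\log n)$ messages.

Theorem 2 also extends Lenzen's sorting theorem. Computing the ranks of $n^2$ numbers of $n^{\Theta(1)}$ bits, $n$ at each node, has randomized round complexity $\Theta(\log n/\log\log n)$. The lower bound follows as in Theorem 4(3), by prefixing the two numbers of each comparison with its index.

For $p\in\{1,\infty\}$ and $B\le n^{O(1)}$, our randomized bounds match whenever $\log B\ge(\log n)^{\Omega(1)}$. For shorter coordinates a gap remains. For instance, if $B=\log^2n$, Theorem 3 gives $O(\log\log n/\log\log\log n)$ rounds, and we do not know whether $O(1)$ rounds suffice.
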